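# SHARPNESS OF THE MINIMAX MAXIMUM PRINCIPLE

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Vinter's maximum principle for minimax optimal control problems with Lipschitz data, the costate attached to a parameter value need only lie in a closed convex hull of adjoint arcs. We show that this cannot be improved. First, under the hypotheses of the principle, a feasible process satisfies it if and only if it becomes the unique minimizer when countably many inactive parameter values are suitably adjoined, leaving the limiting Jacobians, transversality vectors and adjoint arcs unchanged. Second, one solution of the pointwise convexified adjoint system per parameter value suffices for all problems precisely when the parameter space is finite or the state is scalar. In every other case there is a free endpoint problem, piecewise affine in the state, for which even countably many solutions do not suffice. The underlying example is a mass on a one-sided spring, for which the best mixture of $N$ adjoint arcs leaves a stationarity residual of exact order $N^{-3}$.

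**Key words.** minimax problems, maximum principle, nonsmooth analysis, adjoint inclusion, robust control

**AMS subject classifications.** 49K35, 49K15, 49J52

## 1. Introduction.

This paper determines how much of the convexification in the nonsmooth minimax maximum principle of Vinter [11] is needed. Let $\mathcal A$ be a compact metric space and consider

$$
(\mathrm P)\quad\begin{cases}\text{Minimize }\max_{\alpha\in\mathcal A}g(x(1;\alpha),\alpha)\\ \text{over measurable }u:[0,1]\to R^m\text{ and arcs }x(\cdot;\alpha):[0,1]\to R^n\text{ with}\\ u(t)\in\Omega(t),\quad \dot x(t;\alpha)=f(t,x(t;\alpha),u(t),\alpha)\quad\text{a.e.},\\ x(0;\alpha)=x_0,\quad x(1;\alpha)\in C(\alpha)\quad\text{for all }\alpha\in\mathcal A,\end{cases}
$$

where the sets $C(\alpha)$ are closed. A control and its family of arcs form a *feasible process* if they meet these constraints. Such a process is a *strong local minimizer* if it is optimal among the feasible processes whose arcs are sufficiently close to its own, uniformly in $t$ and $\alpha$. We call the data $(f,g,C)$ at one value of $\alpha$ a *scenario*.

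According to [11], an optimal control maximizes an average over $\mathcal A$ of Hamiltonians. If $\mathcal A$ is finite, each costate $p(\cdot;\alpha)$ in this average solves Clarke's adjoint inclusion. In general it is only known to belong to a set $\overline Q_0(\alpha)$, formed by convexifying whole arcs.

Two examples in [11, section 4] show that some convexification is necessary. In both, however, $f$ does not depend on $x$, so only the transversality condition is tested. This leaves room for a much more usable theorem, in which the Jacobians and the terminal vectors are convexified but the costate still solves a differential inclusion. Failing that, one might hope that a bounded number of solutions would do, as Carathéodory's theorem ensures in finite dimensional minimax problems.

We rule out both possibilities and prove a converse to the principle.

- Every process satisfying the principle is the unique minimizer of a problem with the same limiting first order data (Theorem 3.1).
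- If $\mathcal A$ is infinite and $n\ge2$, uncountably many adjoint arcs can be needed at a single parameter value. Otherwise one is enough (Theorem 3.2).
- For a one-sided spring, we can force any prescribed distribution on a one-parameter family of adjoint arcs. For the uniform distribution, the least residual with $N$ arcs is of order $N^{-3}$ (Proposition 4.1).
- After addition of suitable linear terms, a Lipschitz drift requires arbitrarily many adjoint arcs at an equilibrium, unless the elements of its generalized Jacobian there differ only by multiples of the identity (Proposition 5.1).

We turn to earlier work. Averaged Hamiltonians go back to Warga's adverse control theory [12], which has nonsmooth versions in [13], [8]. Finite parameter sets are treated in [3]. The principle of [11] has been developed for state constraints [7], mixed constraints [1] and unbounded controls [10]. Apart from the examples in [11], the closest work is that of Bettiol and Khalil [2]. They discuss the degeneracy that convexification can cause, and they obtain the adjoint inclusion itself for *average* cost problems with a purely atomic measure. Theorem 3.2 shows that the minimax analogue fails, even when $\mathcal A$ is a convergent sequence with its limit. We know of no earlier converse to the minimax principle, and no earlier lower bound on the number of adjoint arcs it requires.

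Three classical ideas are used. Taking limits of derivatives in both state and parameter is Clarke's device for pointwise maxima [5, section 2.8]. Characterizing a first order object by optimality in an auxiliary problem is familiar from [9, Theorem 6.11]. Realizing a convexified inclusion through vanishing errors in the state occurs in the theory of discontinuous differential equations [6].

As to notation, $B$ is the closed Euclidean unit ball, $e_1,e_2,\dots$ are the coordinate vectors, $r^+=\max\{r,0\}$, $d_C$ is the distance to $C$, and $\|\cdot\|_C$ is the supremum norm. For scalar functions $\partial$ is the limiting subdifferential, and $N_C$ is the limiting normal cone. For a Lipschitz map $F$, $\partial^cF(x)$ is the convex hull of the limits of derivatives of $F$ at points tending to $x$. We use the *gradient formula* $\operatorname{co}\partial(p\cdot F)(x)=\partial^cF(x)^\top p$; see [5], [9].

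## 2. Costates and adjoint arcs.

The following hypotheses are in force throughout. For a function $\phi(t,x,u)$ put
$$|||\phi|||=\int_0^1\sup_{x\in R^n,\ u\in\Omega(t)}|\phi(t,x,u)|\,dt .$$

(S1) $f(\cdot,x,\cdot,\cdot)$ is Lebesgue $\times$ Borel measurable for each $x$, and $\Omega$ has a Borel graph.

(S2) $|f|\le c_f$, and $f(t,\cdot,u,\alpha)$ is $k_f(t)$-Lipschitz, with $k_f\in L^1$.

(S3) $g$ is continuous, and $k_g$-Lipschitz in $x$.

(S4) $\alpha\mapsto f(\cdot,\cdot,\cdot,\alpha)$ is continuous for $|||\cdot|||$.

(S5) $d_{C(\alpha)}(x)$ is continuous in $\alpha$ for each $x$.

These are the hypotheses of [11], in the global form to which they are reduced in [11, section 6.1]. In examples where $f$ grows linearly, we tacitly clip the coordinates of $x$ outside a cube whose interior contains all trajectories. Put $\kappa=\exp(-\|k_f\|_{L^1})$.

Fix a feasible process $(\bar u,\{\bar x(\cdot;\alpha)\})$, with cost $\bar J$, and write
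$$\Delta f(t,u,\alpha)=f(t,\bar x(t;\alpha),u,\alpha)-f(t,\bar x(t;\alpha),\bar u(t),\alpha).$$
For $\epsilon\ge0$, let $Q_\epsilon(\alpha)$ be the set of $p\in W^{1,1}$ such that
$$-\dot p(t)\in\bigcup_{|x-\bar x(t;\alpha)|\le\epsilon}\operatorname{co}\partial_x\big(p(t)\cdot f\big)(t,x,\bar u(t),\alpha)\quad\text{a.e.}$$
and $-p(1)=r\xi+(1-r)\xi'$ for some $r\in[0,1]$ and some $y\in\bar x(1;\alpha)+\epsilon B$, where

- if $r>0$, then $\xi\in\partial_xg(y,\alpha)$ and $g(y,\alpha)\ge\bar J-\epsilon$;
- if $r<1$, then $\xi'$ is a unit vector in $N_{C(\alpha)}(y)$.

(The activity threshold is printed in [11, (3.1)] as $\max_{\alpha'}g(y,\alpha')$. We read it as $\bar J$, the value used in the proofs and applications there.) Define
$$\overline Q_0(\alpha)=\bigcap_{\epsilon>0}\overline{\operatorname{co}}\bigcup_{\operatorname{dist}(\alpha',\alpha)\le\epsilon}Q_\epsilon(\alpha'),$$
with closure in $W^{1,1}$. The process is an *extremal* if there are a probability measure $\Lambda$ on $\mathcal A$ and a measurable family of arcs, with $p(\cdot;\alpha)\in\overline Q_0(\alpha)$ for $\Lambda$-a.e. $\alpha$, such that
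$$\int p(t;\alpha)\cdot\Delta f(t,u,\alpha)\,\Lambda(d\alpha)\le0\quad\text{for all }u\in\Omega(t),\ \text{a.e. }t.\tag{2.1}$$

**THEOREM 2.1** (Vinter [11, Theorem 3.1 and Proposition 2.1]). *Every strong local minimizer is an extremal. If $\mathcal A$ is finite, one can take $p(\cdot;\alpha)\in Q_0(\alpha)$.*

Measurability of the family is supplied by the proof in [11, section 6.1].

We next describe the unconvexified data underlying $\overline Q_0$. For $\epsilon>0$ define three sets.

- $M_\epsilon(t,\alpha)$ consists of the Jacobians $f_x(t,x,\bar u(t),\alpha)$ at points of differentiability $x\in\bar x(t;\alpha)+\epsilon B$.
- $V_\epsilon(\alpha)$ consists of two kinds of vectors, taken at points $y\in\bar x(1;\alpha)+\epsilon B$. They are the gradients $g_x(y,\alpha)$ at points of differentiability with $g(y,\alpha)\ge\bar J-\epsilon$, and the unit proximal normals to $C(\alpha)$.
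- $E_\epsilon(\alpha)$ consists of the solutions of
$$-\dot p=f_x(t,\bar x(t;\alpha)+z(t),\bar u(t),\alpha)^\top p,\qquad -p(1)\in V_\epsilon(\alpha),\tag{2.2}$$
where $z:[0,1]\to\epsilon B$ is any measurable function for which the Jacobian exists a.e.

Let $M(t,\alpha)$, $V(\alpha)$ and $E(\alpha)$ be the sets of limits of elements of these sets along sequences $\epsilon_i\to0$, $\alpha_i\to\alpha$. Limits of arcs are uniform. An *adjoint arc* at $\alpha$ is an element of
$$S(\alpha)=\{p\in W^{1,1}\mid -\dot p(t)\in(\operatorname{co}M(t,\alpha))^\top p(t)\text{ a.e.},\ -p(1)\in\operatorname{co}V(\alpha)\}.$$
This is a generous notion, since it allows both limits in the parameter and pointwise convexification.

**LEMMA 2.2.** *$\overline Q_0(\alpha)=\overline{\operatorname{co}}\,E(\alpha)$. The set $S(\alpha)$ is compact in the supremum norm and contains $Q_0(\alpha)\cup E(\alpha)$.*

*Proof.* All the arcs concerned lie in the convex set
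$$\mathcal K=\{p\in W^{1,1}\mid |p|\le K_0,\ |\dot p|\le K_0k_f\},\qquad K_0=(k_g+1)/\kappa,$$
which is compact in the supremum norm. In $\mathcal K$, uniform convergence implies weak $L^1$ convergence of derivatives. By Mazur's theorem, closed convex hulls may therefore be taken in the supremum norm.

Clearly $E_\epsilon(\alpha)\subset Q_\epsilon(\alpha)$. We claim that $Q_\epsilon(\alpha)\subset\overline{\operatorname{co}}\,E_{2\epsilon}(\alpha)$ for $\epsilon>0$. The set of $(t,z)$ at which the Jacobian in (2.2) exists is product measurable, and so is the Jacobian on that set. By the measurable projection and selection theorems [4, Chapter III], $\Gamma(t)=\operatorname{cl}M_{2\epsilon}(t,\alpha)$ is a measurable multifunction. By the same theorems, each measurable selection of $\Gamma$ is a uniform limit of coefficients of the form (2.2) with $|z|\le2\epsilon$.

Take $p\in Q_\epsilon(\alpha)$. The gradient formula and measurable selection give $-\dot p=A^\top p$ with $A(t)\in\operatorname{co}\Gamma(t)$ measurable. Selections of $\Gamma$ and of $\operatorname{co}\Gamma$ have the same sets of integrals over any interval, by Aumann's convexity theorem. Applying this on finer and finer partitions shows that $A$ is a weak $L^1$ limit of coefficients of the form (2.2). The corresponding transition matrices converge uniformly. Also $-p(1)\in\overline{\operatorname{co}}\,V_{2\epsilon}(\alpha)$, by the gradient formula and the definition of $N_C$. The claim follows by linearity.

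Hence $\overline Q_0(\alpha)=\bigcap_\epsilon\overline{\operatorname{co}}\,K_\epsilon$, where $K_\epsilon$ is the closure of $\bigcup_{\operatorname{dist}(\alpha',\alpha)\le\epsilon}E_\epsilon(\alpha')$. These compact sets decrease to $E(\alpha)$, so every neighborhood of $E(\alpha)$ contains one of them. This proves the first assertion.

If $p_i\to p$ in $\mathcal K$, Mazur's theorem places $\dot p(t)$, for a.e. $t$, in the convex hull of the cluster points of $\dot p_i(t)$. Since $M(t,\alpha)$ and $V(\alpha)$ are compact, $S(\alpha)$ is closed and contains $E(\alpha)$. The gradient formula gives $Q_0(\alpha)\subset S(\alpha)$. □

## 3. The limits of the minimax maximum principle.

A problem (P′) satisfying (S1)–(S5) is an *inactive enlargement* of (P) at $\bar u$ if the following hold.

(i) It has the same $x_0$ and $\Omega$, its parameter space contains $\mathcal A$, and its scenarios at points of $\mathcal A$ are those of (P).

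(ii) Each new parameter value $\alpha$ is isolated, and its response to $\bar u$ satisfies $g(\bar x(1;\alpha),\alpha)<\bar J$ and $\bar x(1;\alpha)\in\operatorname{int}C(\alpha)$.

(iii) For $\alpha\in\mathcal A$, the sets $M(t,\alpha)$, $V(\alpha)$ and $E(\alpha)$ are the same in (P′) as in (P).

There are at most countably many new points. The sets $Q_0$, $E$, $S$ and $\overline Q_0$ are unchanged at the old points and empty at the new ones.

**THEOREM 3.1.** *Assume* (S1)–(S5). *A feasible process for* (P) *is an extremal if and only if $\bar u$ is the unique optimal control of some inactive enlargement of* (P) *at $\bar u$.*

*If* (P) *has no endpoint constraints, the enlargement can be chosen to have none. If $f$ is Lipschitz in $u$, uniformly in the other variables, the enlargement can be chosen with dynamics continuous in $u$.*

Consequently, any necessary condition that is valid under (S1)–(S5), and is unaffected by inactive enlargements, holds at every extremal. Theorem 2.1 is thus the strongest condition of this kind, for each individual problem. This does not exclude additional conditions under stronger hypotheses, such as differentiability in $u$ or in $\alpha$.

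By Lemma 2.2, each costate in $\overline Q_0(\alpha)$ is an average of adjoint arcs. To count how many are needed, define a *mixed multiplier* to be a Borel probability measure $\Pi$ on $\mathcal A\times C([0,1];R^n)$ such that $p\in S(\alpha)$ for $\Pi$-a.e. $(\alpha,p)$ and
$$\int p(t)\cdot\Delta f(t,u,\alpha)\,\Pi(d\alpha,dp)\le0\quad\text{for all }u\in\Omega(t),\ \text{a.e. }t.\tag{3.1}$$

**THEOREM 3.2.** *Fix the compact metric space $\mathcal A$ and the state dimension $n$.*

(a) *If $\mathcal A$ is finite or $n=1$, then under* (S1)–(S5) *every strong local minimizer satisfies* (2.1) *with $p(\cdot;\alpha)\in S(\alpha)$ for $\Lambda$-a.e. $\alpha$.*

(b) *If $\mathcal A$ is infinite and $n\ge2$, there is a problem satisfying* (S1)–(S5), *with scalar control, no endpoint constraints, $g$ affine in $x$ and $f$ piecewise affine in $x$, that has the following properties. Its optimal control is unique, the worst case is attained at exactly two parameter values, and no mixed multiplier is concentrated on a countable set.*

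Part (a) is an easy consequence of Theorem 2.1 and, like that theorem, it permits a zero costate. Its role is to show that (b) covers every possible case. Both theorems are proved in section 6.

## 4. Discussion.

We now examine the example behind Theorem 3.2(b). It is posed on an interval $[0,T]$, which can be rescaled to $[0,1]$. We write $\tau=T-t$ for the time to go.

Let $\Sigma$ be the set of solutions on $[0,T]$ of
$$\ddot q=-\sigma(\tau)q,\qquad q(0)=1,\quad\dot q(0)=0,\qquad\sigma:[0,T]\to[0,1]\text{ measurable}.$$
For $0<s\le\pi/2$ put $\zeta(s)=s+\cot s$. This function decreases from $+\infty$ to $\pi/2$, with $\zeta'(s)=-\cot^2s$. Taking $\sigma=0$ on $[s,\zeta(s)]$ and $\sigma=1$ elsewhere gives the element
$$q_s(\tau)=\begin{cases}\cos\tau,&\tau\le s,\\(\zeta(s)-\tau)\sin s,&s\le\tau\le\zeta(s),\\-\sin s\,\sin(\tau-\zeta(s)),&\tau\ge\zeta(s).\end{cases}$$

Fix $T>\pi/2$ and a nondegenerate interval $I=[s_0,s_1]\subset(0,\pi/2)$ such that $T_0:=\zeta(s_0)\le\min\{T,\pi\}$. Given a probability measure $\nu$ on $I$, set $\bar q=\int q_s\,\nu(ds)$.

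**EXAMPLE 4.1.** *For $a$ in the unit ball $B\subset R^3$, let $z_a(t)=a_1+a_2\tau+a_3\tau^2$. Consider*
$$\begin{cases}\text{Minimize }\max_{a\in B}\Phi(u,a),\\ \Phi(u,a)=-\dot y(T)-|a|^6+\int_0^T\big(\bar q(T-t)u+u^2\big)\,dt,\\ \ddot y=u-(y+z_a(t))^++z_a(t)^+,\quad y(0)=\dot y(0)=0,\quad|u(t)|\le\delta.\end{cases}$$

The parameter describes an unknown motion of the point at which a one-sided spring engages. For $\bar u\equiv0$ we have $y\equiv0$, and $a=0$ is the only worst case.

Take as state $y$, $\dot y$ and the running cost. Then $S(a)$ is empty for $a\ne0$, and
$$S(0)=Q_0(0)=\{t\mapsto(\dot q(T-t),q(T-t),-1)\mid q\in\Sigma\}.$$
Condition (3.1) reads $(\int q\,d\Pi-\bar q)u-u^2\le0$ for $|u|\le\delta$. So mixed multipliers are exactly the probability measures on $\Sigma$ with mean $\bar q$. One of them is the law of $q_s$ when $s$ has law $\nu$.

The least stationarity residual attainable with $N$ adjoint arcs is
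$$\eta_N=\inf\Big\{\Big\|\sum_{i=1}^N\lambda_iq^i-\bar q\Big\|_C\ \Big|\ q^i\in\Sigma,\ \lambda_i\ge0,\ \sum_i\lambda_i=1\Big\}.$$

**PROPOSITION 4.1.** *Let $T$ and $I$ be as above. There are $\delta>0$ and a sequence $a^j\to0$ in $B\setminus\{0\}$ such that the following hold for every $\nu$.*

(a) *$\sup_j\Phi(u,a^j)\ge\frac12\|u\|_{L^2}^2$ for every control $u$. In particular, $\bar u\equiv0$ is the unique optimal control.*

(b) *Under every mixed multiplier, $q|_{[0,T_0]}$ has the law of $q_s|_{[0,T_0]}$, where $s$ has law $\nu$. Thus the mixed multiplier is unique if $T=T_0$, and every mixed multiplier is nonatomic if $\nu$ is.*

(c) *If $\nu$ is uniform on $I$, then $cN^{-3}\le\eta_N\le CN^{-3}$ for all $N\ge1$, with positive constants depending only on $T$ and $I$.*

The condition $T>\pi/2$ is sharp for this system. For $T\le\pi/2$ the elements of $\Sigma$ are nonnegative, so $\Sigma$ is described by the initial conditions and $-q\le\ddot q\le0$. It is then convex, and one adjoint arc suffices.

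*Proof.* Constants $c,C>0$ depend only on $T$ and $I$.

*Step 1: optimality.* Choosing finite nets in dyadic shells gives a sequence $a^j\to0$ in $B\setminus\{0\}$ such that every nonzero $a\in B$ lies within $|a|^6$ of some $a^j$. Assertion (a) is clear for $u=0$. Take $u\neq0$ and write $\|u\|$ for its $L^2$ norm. By Gronwall's inequality, $Y:=\|y\|_C\le C\|u\|$ for all $a$, and $\Phi(u,\cdot)$ is Lipschitz uniformly in $u$.

For $s\in I$ and small $\epsilon>0$, choose $a=a(\epsilon,s)$ so that $z_a=\epsilon(\tau-s)(\tau-\zeta(s))$. Then $0<|a|\le C\epsilon$, and the indicator $\sigma$ of $\{z_a>0\}$ is the coefficient defining $q_s$. Write the dynamics as
$$\ddot y+\sigma y=u-d,\qquad d=(y+z_a)^+-z_a^+-\sigma y.$$
Here $0\le d\le Y$, and $d=0$ wherever $|z_a|\ge Y$. Integration by parts gives
$$\dot y(T)=\int_0^Tq_s(T-t)(u-d)\,dt.$$
For $\tau\le\zeta(s)$ we have $q_sd\ge0$. For $\tau=\zeta(s)+r$ with $r>0$ we have $|q_s|\le r$ and $z_a\ge\epsilon r\cot s$. Therefore
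$$\int_0^Tq_s(T-t)\,d(t)\,dt\ge-Y\int_0^{Y\tan s/\epsilon}r\,dr\ge-C\|u\|^3\epsilon^{-2}.$$
On averaging over $s$, the terms linear in $u$ cancel:
$$\int\Phi(u,a(\epsilon,s))\,\nu(ds)\ge\|u\|^2-C\|u\|^3\epsilon^{-2}-C\epsilon^6.$$
Replacing $a(\epsilon,s)$ by a nearby $a^j$ costs at most a further $C\epsilon^6$. With $\epsilon=\|u\|^{3/8}$ we obtain $\sup_j\Phi(u,a^j)\ge\|u\|^2-C\|u\|^{9/4}$. This proves (a) for small $\delta$.

*Step 2: linear inequalities on $\Sigma$.* Let $q\in\Sigma$. By Sturm comparison, $q>0$ on $[0,\pi/2)$, and the zeros of $q$ are simple and at least $\pi$ apart. So $q$ has at most one zero in $[0,T_0]$, and is negative on the rest of that interval after it. Moreover
$$q(\tau)=\cos\tau+\int_0^\tau\sin(\tau-r)(1-\sigma(r))q(r)\,dr,\tag{4.1}$$
and $\cos\tau\le q(\tau)\le1$ on $[0,\pi/2]$.

For $r\in[s_0,\pi/2)$, let $W_r(q)=q(r)+\dot q(r)\cot r$. This is the value at $\zeta(r)$ of the tangent to $q$ at $r$. Differentiating $q\sin\tau+\dot q\cos\tau$ gives the first identity below, and Taylor's formula gives the second:
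$$W_r(q)=\frac1{\sin r}\int_0^r(1-\sigma)q\cos\tau\,d\tau,\tag{4.2}$$
$$W_r(q)-q(\zeta(r))=\int_r^{\zeta(r)}(\zeta(r)-\tau)\,\sigma q\,d\tau.\tag{4.3}$$
Put $R_r(q)=W_r(q)-q(\zeta(r))^+$. If $q(\zeta(r))\le0$, this equals (4.2). Otherwise it equals (4.3), and $q>0$ on $[0,\zeta(r)]$. In both cases the integrand is nonnegative, so $R_r(q)\ge0$.

Since $\ddot q+q=(1-\sigma)q\le q^+$, for a.e. $r$ the expression
$$W_r(q)-(\ddot q+q)(\zeta(r))=R_r(q)+(q^+-\ddot q-q)(\zeta(r))\tag{4.4}$$
is a sum of two nonnegative terms. Its left side is *linear* in $q$.

Both terms vanish when $q=q_s$. Indeed, $\ddot q_s+q_s=q_s^+$ a.e. on $[\pi/2,T_0]$. If $r\le s$, then $W_r(q_s)=0$ and $q_s(\zeta(r))\le0$. If $r>s$, then $q_s$ is positive and affine on $[r,\zeta(r)]$.

For nonnegative $\rho\in C_c^\infty(s_0,\pi/2)$, let $\ell_\rho(q)$ be the integral of the left side of (4.4) against $\rho(r)\,dr$. A change of variable and integration by parts show that $\ell_\rho$ is a linear functional, continuous in the supremum norm. We have proved that
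$$\ell_\rho\ge0\text{ on }\Sigma,\qquad\ell_\rho(\bar q)=0.\tag{4.5}$$

*Step 3: proof of* (b). Let $\Pi$ have mean $\bar q$. Apply (4.5) to countably many $\rho$ whose positivity sets cover $(s_0,\pi/2)$. For $\Pi$-a.e. $q$ we find that $R_r(q)=0$ for all $r$, and that $\ddot q+q=q^+$ a.e. on $[\pi/2,T_0]$. On $[0,s_0]$ we have $q\ge\cos$ and $\bar q=\cos$, so also $q=\cos$ there, for $\Pi$-a.e. $q$.

For such a $q$, let $s\in[s_0,\pi/2]$ be maximal with $q=\cos$ on $[0,s]$. If $s<r<\pi/2$, then $W_r(q)>0$ by (4.1) and (4.2). Hence $q(\zeta(r))=W_r(q)>0$, and (4.3) forces $\sigma=0$ a.e. on $[r,\zeta(r)]$. Letting $r\downarrow s$ gives $q=q_s$ on $[0,\zeta(s)]$, a conclusion that is immediate if $s=\pi/2$. On $(\zeta(s),T_0]$ we have $q<0$, hence $\ddot q+q=0$. Thus $q=q_s$ on $[0,T_0]$.

The map $s\mapsto q_s|_{[0,T_0]}$ is continuous and injective on $[s_0,\pi/2]$, so $s$ has a well-defined law $\nu'$ under $\Pi$. For a.e. $\tau<\pi/2$,
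$$-\nu'((\tau,\pi/2])\cos\tau=\ddot{\bar q}(\tau)=-\nu((\tau,\pi/2])\cos\tau.\tag{4.6}$$
Hence $\nu'=\nu$.

*Step 4: proof of* (c). Take $q^1,\dots,q^N\in\Sigma$, with coefficients $\sigma_i$, weights $\lambda_i$ and residual $\eta$. Fix a nondegenerate closed interval $I'\subset(s_0,s_1)$. By (4.4) and (4.5), with $\rho=1$ on $I'$,
$$\sum_i\lambda_i\int_{I'}R_r(q^i)\,dr\le C\eta.$$
By (4.2) and (4.3), for $r\in I$,
$$R_r(q^i)\ge c\min\Big\{\int_0^r(1-\sigma_i),\ \int_r^{s_1}\sigma_i\Big\}.\tag{4.7}$$
The first integral minus the second equals $r-b_i$, where $b_i=\int_0^{s_1}\sigma_i$.

Divide $I'$ into $2N$ intervals of equal length $3h$. At least $N$ of them contain no $b_i$ in their interior. For one of these, say $[r_0,r_0+3h]$, the numbers $d_i=h^{-1}\int_{r_0}^{r_0+3h}R_r(q^i)\,dr$ satisfy $\sum\lambda_id_i\le C\eta$. Let $K$ be its middle third. For each $i$ there are two cases.

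- If $b_i\le r_0$, averaging (4.7) over the first third gives $\int_K\sigma_i\le Cd_i$. Hence $\int_K|\ddot q^i|\le Cd_i$.
- If $b_i\ge r_0+3h$, averaging over the last third gives $\int_0^{r_0+2h}(1-\sigma_i)\le Cd_i$. Hence $\int_K|\ddot q^i+\cos\tau|\le Cd_i$, by (4.1).

Fix $\psi\in C_c^\infty(0,1)$ with $\int\psi=0$ and $\int x\psi(x)\,dx=1$, and put $\phi(\tau)=\psi((\tau-r_0-h)/h)/\cos\tau$. Since $\int\phi\cos\tau\,d\tau=0$, both cases give $|\int\phi\,\ddot q^i|\le Cd_i$. By (4.6), $\int\phi\,\ddot{\bar q}=h^2/(s_1-s_0)$. Integrating by parts twice, we obtain
$$\frac{h^2}{s_1-s_0}\le C\sum_i\lambda_id_i+\eta\int|\ddot\phi|\le\frac{C\eta}h.$$
Thus $\eta\ge cN^{-3}$.

For the upper bound, fix $\tau$. The function $s\mapsto q_s(\tau)$ is $C^1$ on $I$. It is smooth on either side of at most one point, with derivatives up to order three bounded uniformly in $\tau$. Apply Simpson's rule on $k$ equal cells. It has $2k+1$ nodes and positive weights. Its error is $O(k^{-3})$ on the exceptional cell and $O(k^{-4})$ on each of the others. Hence $\eta_{2k+1}\le Ck^{-3}$. □

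## 5. Special cases.

The failure of the adjoint inclusion is not peculiar to the spring. Let $F:R^n\to R^n$ be any Lipschitz map with $F(0)=0$. For a matrix $L$ and a vector $v\ne0$, let $S(L,v)$ be the set of solutions on $[0,1]$ of
$$-\dot p\in(L+\partial^cF(0))^\top p,\qquad p(1)=v.$$

**PROPOSITION 5.1.** (a) *For every $\bar p\in\overline{\operatorname{co}}\,S(L,v)$ there is a free endpoint problem with unique optimal control $\bar u\equiv0$ and exactly two worst case parameter values $\alpha^*$, $\beta$, such that:*

- *the dynamics at $\alpha^*$ are $\dot x=F(x)+Lx+u$, $x(0)=0$;*
- *$S(\alpha^*)=S(L,v)$, and $S(\beta)$ consists of the constant arc $v$;*
- *if* (2.1) *holds with $\Lambda$ concentrated on $\{\alpha^*,\beta\}$, $p(\cdot;\beta)\equiv v$, and $p(\cdot;\alpha^*)$ any continuous arc ending at $v$, then $p(\cdot;\alpha^*)=\bar p$.*

(b) *If all differences of elements of $\partial^cF(0)$ are multiples of the identity, then $S(L,v)$ is convex for all $L$ and $v$.*

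(c) *Otherwise, for each $N$ there are $L$, $v$ and $\bar p\in\overline{\operatorname{co}}\,S(L,v)$ such that $\bar p$ is not a convex combination of $N$ elements of $S(L,v)$. There are also $L$, $v$ and $\bar p\in\operatorname{co}S(L,v)$ with $\bar p(0)=0$.*

An arc with $\bar p(0)=0\ne\bar p(1)$ solves no equation $-\dot p=A(t)^\top p$ with $A$ integrable. So enlarging the generalized Jacobian at $\alpha^*$ cannot restore the adjoint inclusion.

*Proof.* (a) Begin with $\mathcal A=\{\alpha^*,\beta\}$, $\Omega=B$ and $g=-v\cdot x$. Use the stated dynamics at $\alpha^*$, and $\dot x=-(\bar p(t)\cdot u)v/|v|^2$ at $\beta$. With $\lambda=\Lambda(\{\alpha^*\})$, condition (2.1) for $\bar u\equiv0$ becomes
$$\lambda p(t;\alpha^*)=(1-\lambda)\bar p(t).$$
Evaluating at $t=1$ shows that this holds exactly when $\lambda=\frac12$ and $p(\cdot;\alpha^*)=\bar p$. Since $Q_0(\alpha^*)=S(\alpha^*)=S(L,v)$, we have $\bar p\in\overline Q_0(\alpha^*)$, so the process is an extremal. Now apply Theorem 3.1.

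(b) Write $\partial^cF(0)=A+[b_0,b_1]\,\mathrm{Id}$. The solutions are $\rho(t)e^{(1-t)(L+A)^\top}v$, where $\rho>0$, $\rho(1)=1$ and $b_0\rho\le-\dot\rho\le b_1\rho$. These form a convex set.

(c) Use $\tau=1-t$ and put $\mathcal M=\partial^cF(0)^\top$, so that $dp/d\tau\in(L^\top+\mathcal M)p$. Choose $A_1,A_2\in\mathcal M$ and $w$ such that $w$ and $w'=(A_1-A_2)w$ are linearly independent.

Take a matrix $K$ with $Kw=-w'$ and $Kw'=\pi^2w$, and set $L^\top=K-A_2$, $v=w$. The selection $A_1$ gives the constant arc $w$. The selection $A_2$ gives $e^{\tau K}w$, which equals $-w$ at $\tau=1$ because $K^2w=-\pi^2w$. Their mean vanishes at $t=0$.

For the assertion about $N$, use coordinates for $p$ in which $w'=e_1$ and $w=e_2$. The $(1,2)$ entries of the matrices in $\mathcal M$ then fill an interval $[b_0,b_1]$ with $b_0<b_1$. Put $G=\operatorname{diag}(\epsilon^{-1},\epsilon,1,\dots,1)$ and $\omega=\epsilon^2/(b_1-b_0)$. Take $v=G^{-1}e_2$, and define $L$ by
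$$\omega GL^\top G^{-1}=e_2e_1^\top-\frac{b_1}{b_1-b_0}e_1e_2^\top.$$
As $\epsilon\downarrow0$, the sets $\omega G(L^\top+\mathcal M)G^{-1}$ converge in Hausdorff distance to $\{e_2e_1^\top-\sigma e_1e_2^\top\mid0\le\sigma\le1\}$.

Regard the arcs $Gp$, for $p\in S(L,v)$, as functions of $\tau/\omega\in[0,\pi]$. By measurable selection and Gronwall's inequality, this set of arcs converges in Hausdorff distance to $\{(\dot q,q,0,\dots,0)\mid q\in\Sigma\}$, with $T=\pi$. If $N$ arcs represented every element of $\overline{\operatorname{co}}\,S(L,v)$ for all small $\epsilon$, we would obtain $\eta_N=0$. This contradicts Proposition 4.1(c). □

## 6. Proofs of Theorems 3.1 and 3.2.

### 6.1. Proof of Theorem 3.1.

Suppose that $\bar u$ is optimal for an inactive enlargement. The measure given by Theorem 2.1 cannot charge the new points, where $\overline Q_0$ is empty. By Lemma 2.2, $\overline Q_0$ is unchanged on $\mathcal A$. So the process is an extremal for (P).

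Conversely, take an extremal. Let $\gamma(t,u)$ be $0$ if $u=\bar u(t)$ and $1$ otherwise. If $f$ is uniformly Lipschitz in $u$, take instead $\gamma(t,u)=\min\{1,|u-\bar u(t)|^{1/2}\}$. In either case, for some constant $c_0$,
$$|f(t,x,u,\alpha)-f(t,x,\bar u(t),\alpha)|\le c_0\gamma(t,u)^2.\tag{6.1}$$
For a control $u$, put $D(u)=\int_0^1\gamma(t,u(t))\,dt$. We shall construct finite families of scenarios, each of which excludes the competitors with $D(u)$ in a certain interval. Fix $\epsilon\in(0,1)$ in Steps 1–3.

*Step 1: a finite approximate multiplier.* The map $\Psi(\alpha,p)=p\cdot\Delta f(\cdot,\cdot,\alpha)$ is linear in $p$. By (S2), (S4) and Gronwall's inequality, it is uniformly continuous on $\mathcal A\times\mathcal K$ for $|||\cdot|||$.

Partition a set of full $\Lambda$ measure into finitely many measurable pieces on which $(\alpha,p(\cdot;\alpha))$ has small oscillation. By Tonelli's theorem, the left side of (2.1) is approximated in $|||\cdot|||$ by finite convex combinations of functions $\Psi(\alpha,p)$ with $p\in\overline Q_0(\alpha)$. (The suprema over $u$ are measurable for the completed product measure, by the projection theorem.) By Lemma 2.2, each such function is approximated by convex combinations of functions $\Psi(\alpha',p')$ with $p'\in E_\epsilon(\alpha')$.

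Hence there are finitely many weights $\lambda_j>0$ with sum one, points $\alpha_j$, and arcs $p_j\in E_\epsilon(\alpha_j)$ such that
$$h(t,u):=\sum_j\lambda_jp_j(t)\cdot\Delta f(t,u,\alpha_j)\quad\text{satisfies}\quad|||h^+|||\le\epsilon^2.$$
Write $\bar x_j=\bar x(\cdot;\alpha_j)$. Let $z_j$ and $A_j$ be the shift and the Jacobian in (2.2), and let $y_j$ be the base point of $-p_j(1)$. Call $j$ a *cost index* if $-p_j(1)$ was chosen as a gradient, and a *constraint index* if it was chosen as a normal.

Split each cost index into two, each with half the weight and the same $\alpha_j$, $z_j$, $y_j$. Give them the terminal conditions
$$-p_j(1)=g_x(y_j,\alpha_j)+\xi_j,\qquad\xi_j=\pm\epsilon e_1.$$
By linearity $h$ is unchanged. We now have $\sum\lambda_j|p_j(1)|\ge\epsilon$, and therefore
$$\mu(t):=\sum_j\lambda_j|p_j(t)|\ge\kappa\epsilon.$$
Put $v_j=p_j/|p_j|$, with $v_j=0$ if $p_j\equiv0$, and define
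$$b(t,u)=h^+(t,u)/\mu(t)+\epsilon\gamma(t,u).$$
Then $0\le b\le(c_0+1)\gamma$ by (6.1), and $|||b|||\le(1+\kappa^{-1})\epsilon$.

*Step 2: the new scenarios.* Define
$$\begin{aligned}f_j(t,x,u)={}&f(t,x+z_j(t),u,\alpha_j)-f(t,\bar x_j(t)+z_j(t),u,\alpha_j)\\&+f(t,\bar x_j(t),u,\alpha_j)-b(t,u)v_j(t).\end{aligned}$$
Let $\theta\in(0,\epsilon]$, to be chosen later. For a cost index set
$$g_j(x)=g(y_j+x-\bar x_j(1),\alpha_j)-g(y_j,\alpha_j)+\xi_j\cdot(x-\bar x_j(1))+\bar J-\theta,$$
$$C_j=C(\alpha_j)+\theta B.$$
For a constraint index set
$$g_j(x)=g(x,\alpha_j)-\theta,\qquad C_j=C(\alpha_j)+\bar x_j(1)-y_j+\theta B.$$
The response of scenario $j$ to $\bar u$ is $\bar x_j$. It satisfies $g_j(\bar x_j(1))<\bar J$ and $\bar x_j(1)\in\operatorname{int}C_j$.

*Step 3: excluding competitors.* Let $u$ be a control, let $D=D(u)$, and let $x_j=\bar x_j+w_j$ be the response of scenario $j$. All remainders below are uniform in $u$ and independent of $\theta$. Gronwall's inequality gives $\|w_j\|_C\le c_1D$ for a constant $c_1$. We have
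$$\dot w_j=A_jw_j+\Delta f(t,u,\alpha_j)-b(t,u)v_j+\rho_1+\rho_2,$$
where
$$\rho_1=f(t,\bar x_j+z_j+w_j,\bar u,\alpha_j)-f(t,\bar x_j+z_j,\bar u,\alpha_j)-A_jw_j,$$
and $\rho_2$ is the change in this difference of values of $f$ when $\bar u$ is replaced by $u$.

Differentiability at $\bar x_j+z_j$ and dominated convergence give $\int|\rho_1|=o(D)$. By (S2) and (6.1),
$$|\rho_2|\le2\min\{c_1k_fD,\ c_0\gamma^2\}.$$
Given $\omega>0$, the set where $\gamma\le\omega$ contributes at most $2c_0\omega D$ to $\int|\rho_2|$. Its complement has measure at most $D/\omega$, and so contributes $o(D)$, since $k_f$ is integrable. As $\omega$ is arbitrary, $\int|\rho_2|=o(D)$.

Using $-\dot p_j=A_j^\top p_j$ and summing over $j$, we obtain
$$-\sum_j\lambda_jp_j(1)\cdot w_j(1)=\int_0^1(b\mu-h)\,dt+o(D)\ge\kappa\epsilon^2D+o(D).\tag{6.2}$$

Now suppose that
$$g_j(x_j(1))\le\bar J\quad\text{and}\quad x_j(1)\in C_j\quad\text{for all }j.\tag{6.3}$$
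For a cost index, differentiability at $y_j$ gives $-p_j(1)\cdot w_j(1)\le\theta+o(D)$.

For a constraint index, $d_{C(\alpha_j)}(y_j+w_j(1))\le\theta$. Since $-p_j(1)$ is a unit proximal normal, for some $\ell>0$ the open ball of radius $\ell$ about $y_j-\ell p_j(1)$ misses $C(\alpha_j)$. Hence
$$d_{C(\alpha_j)}(y_j+w)\ge\ell-|w+\ell p_j(1)|\ge-p_j(1)\cdot w-|w|^2/(2\ell),$$
and the same bound on $-p_j(1)\cdot w_j(1)$ follows.

Comparing with (6.2), we find $r>0$, *independent of $\theta$*, such that
$$\text{(6.3) and }D(u)\le r\quad\text{imply}\quad D(u)\le2\theta/(\kappa\epsilon^2).\tag{6.4}$$

*Step 4: optimality.* Carry out the construction for $\epsilon_k=2^{-k}$, $k\ge1$. Decrease the resulting numbers $r_k$ so that $r_k\downarrow0$, and only then choose
$$\theta_k=\min\{\epsilon_k,\ \kappa\epsilon_k^2r_{k+1}/2\}.$$
Number all the scenarios $j=1,2,\dots$ in order of their level $k$. Add one more:
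$$f_0=\gamma(t,u)e_1,\qquad g_0(x)=\bar J-r_1+e_1\cdot(x-x_0),\qquad C_0=R^n.$$
With $\alpha_0\in\mathcal A$ arbitrary, form the compact space
$$\mathcal A'=(\mathcal A\times\{0\})\cup\{(\alpha_j,2^{-j})\mid j\ge0\}\subset\mathcal A\times[0,1].$$
Identify $\mathcal A$ with $\mathcal A\times\{0\}$, and place scenario $j$ at the isolated point $(\alpha_j,2^{-j})$. This defines (P′), in which $\bar u$ is feasible with cost $\bar J$.

Let $u$ be feasible for (P′) with cost at most $\bar J$. Scenario $0$ gives $D(u)\le r_1$. By (6.4), $D(u)\le r_k$ implies $D(u)\le r_{k+1}$. Hence $D(u)=0$, that is, $u=\bar u$ a.e.

*Step 5:* (P′) *is an inactive enlargement.* The $f_j$ are measurable, uniformly bounded and $k_f$-Lipschitz in $x$. The $g_j$ are $(k_g+1)$-Lipschitz. For a scenario $j$ constructed with the value $\epsilon$,
$$|||f_j-f(\cdot,\cdot,\cdot,\alpha_j)|||=O(\epsilon),\qquad|g_j(x)-g(x,\alpha_j)|=O(\epsilon)(1+|x|),\qquad|d_{C_j}-d_{C(\alpha_j)}|\le2\epsilon,$$
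with constants independent of $j$. Here we used $|g(y_j,\alpha_j)-\bar J|\le(1+k_g)\epsilon$ for cost indices. Since $\epsilon\to0$ as $j\to\infty$, hypotheses (S1)–(S5) hold on $\mathcal A'$.

It remains to check property (iii). We mark the sets of scenario $j$ by primes. The derivative of $f_j$ at $x$ is that of $f(t,\cdot,u,\alpha_j)$ at $x+z_j(t)$. Thus, for $\epsilon'>0$,
$$M'_{\epsilon'}(t,j)\subset M_{\epsilon'+\epsilon}(t,\alpha_j).$$
A proximal normal to $C+\theta B$ at $y+\theta w$, with $y\in C$ and $w\in B$, is a proximal normal to $C$ at $y$, because $C+\theta w\subset C+\theta B$. Together with the formulas for $g_j$, this gives
$$V'_{\epsilon'}(j)\subset V_{2(\epsilon'+\epsilon)}(\alpha_j)+\epsilon B.$$
Replacing $z$ by $z+z_j$ in (2.2), we see that each arc of $E'_{\epsilon'}(j)$ lies within $\epsilon/\kappa$ of an arc of $E_{2(\epsilon'+\epsilon)}(\alpha_j)$.

Along any sequence of new points converging to $\alpha\in\mathcal A$, we have $\alpha_j\to\alpha$ and $\epsilon\to0$. The new scenarios therefore add no limit points to $M(t,\alpha)$, $V(\alpha)$ or $E(\alpha)$. This proves (iii). The last two assertions of the theorem are evident from the formulas for $C_j$, $f_j$ and $\gamma$. □

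### 6.2. Proof of Theorem 3.2.

(a) For finite $\mathcal A$, use Theorem 2.1 and the inclusion $Q_0\subset S$.

Let $n=1$. If $0\in\operatorname{co}V(\alpha)$ for some $\alpha$, take the unit mass at $\alpha$ and $p\equiv0$. Otherwise the arcs in each $S(\alpha)$ have a common strict sign. The adjoint inclusion then amounts to two inequalities linear in $(p,\dot p)$, so $S(\alpha)$ is convex. Lemma 2.2 gives $\overline Q_0(\alpha)\subset S(\alpha)$, and Theorem 2.1 applies.

(b) It suffices to treat $n=2$, since constant state components can be appended. Use the notation of Proposition 4.1, with $\nu$ uniform.

Choose a nonisolated point $\alpha^*\in\mathcal A$ and a point $\beta\ne\alpha^*$. Take a continuous $\chi:\mathcal A\to[0,1]$ equal to $1$ near $\alpha^*$ and to $0$ near $\beta$. Take distinct points $\alpha_j\to\alpha^*$ with $\alpha_j\ne\alpha^*$ and $\chi(\alpha_j)=1$, and let $Z=\{\alpha^*,\beta,\alpha_1,\alpha_2,\dots\}$. Tietze's theorem gives a continuous $a:\mathcal A\to B$ with $a(\alpha_j)=a^j$ and $a(\alpha^*)=a(\beta)=0$.

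Consider the problem with state $(y,\dot y)$, zero initial state, $|u|\le\delta$, and
$$\ddot y=\chi(\alpha)\big[u-(y+z_{a(\alpha)})^++z_{a(\alpha)}^+\big]-(1-\chi(\alpha))\big[\bar q(T-t)u+u^2\big],$$
$$g=-\dot y(T)-|a(\alpha)|^6-\operatorname{dist}(\alpha,Z).$$
After clipping and rescaling time, these data satisfy (S1)–(S5) and have the required form.

For $\bar u\equiv0$ the worst case cost is $0$, attained only at $\alpha^*$ and $\beta$. For any control $u$, the costs at $\alpha_j$ and at $\beta$ add up to $\Phi(u,a^j)$. By Proposition 4.1(a), the worst case cost is at least $\frac14\|u\|_{L^2}^2$. So $\bar u$ is the unique optimal control.

The set $S(\alpha^*)$ consists of the arcs $(\dot q(T-t),q(T-t))$ with $q\in\Sigma$. The set $S(\beta)$ consists of the constant arc $(0,1)$, and all other $S(\alpha)$ are empty. If a mixed multiplier $\Pi$ gives mass $\lambda$ to $\{\alpha=\alpha^*\}$, then (3.1) forces
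$$\int_{\{\alpha=\alpha^*\}}q\,d\Pi=(1-\lambda)\bar q.$$
Evaluation at $\tau=0$ gives $\lambda=\frac12$. The conditional law of $q$ given $\alpha=\alpha^*$ therefore has mean $\bar q$, and it is nonatomic by Proposition 4.1(b). Hence $\Pi$ is not concentrated on a countable set. □
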